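# How the penalty factor governs the approximability of the stochastic knapsack problem with simple recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the knapsack problem with independent, finitely supported random weights and capacity, where each unit of overflow costs $K$, a number given in binary. We assume that each item fits on its own and that profits are scaled to be at least the mean weights. For every small $\epsilon>0$, we give a polynomial algorithm with approximation ratio $O_\epsilon(2^{\epsilon\sqrt{\log K}})$. The degree of its running time is $O(\epsilon^{-2}\log(1/\epsilon))$. We then prove that, under the Gap Exponential Time Hypothesis, the degree must be $\Omega(\epsilon^{-2})$, so that no polynomial algorithm has ratio $2^{o(\sqrt{\log K})}$. Ratios polylogarithmic in $K$ are impossible unless $\mathcal P=\mathcal{NP}$. The lower bounds hold for stochastic subset sum instances with constant capacity in which all weights have the same mean and the same variance.

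**Keywords** Stochastic programming · Knapsack problem · Simple recourse · Approximation algorithm · Hardness of approximation.

## 1 Introduction

When the items loaded in a knapsack have random weights, its capacity may be exceeded. Simple recourse accounts for this by charging a price $K$ for each unit of overflow. A small price describes a resource that is easily replaced, such as overtime. A large price describes an event that should almost never occur, and plays the part of a probabilistic constraint with a small risk level.

Fortz, Labbé, Louveaux and Poss [11] study the complexity of this model. They introduce a stochastic subset sum problem, in which the profit of an item is its mean weight and variances are proportional to means. For Gaussian weights, they reduce it to two deterministic subset sum problems, whatever the value of $K$. In their experiments, where $K$ ranges from 2 to 20, the running time of their branch-and-cut algorithm is also nearly independent of $K$.

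In this paper, we ask how the difficulty of the problem depends on $K$ when the weights are not Gaussian. The question is most natural for subset sum, since profits and weights then share the same unit and $K$ is a pure number. We consider independent finite distributions such that each item fits on its own, and we scale profits to be at least the mean weights. The answer is a threshold at $2^{\sqrt{\log K}}$:

- For every rational $\epsilon\in(0,1/2]$, the ratio $O_\epsilon(2^{\epsilon\sqrt{\log K}})$ can be reached in polynomial time of degree $O(\epsilon^{-2}\log(1/\epsilon))$. This holds for general profits and a random capacity (Theorem 1).
- Under the Gap Exponential Time Hypothesis (Gap-ETH), this ratio requires degree $\Omega(\epsilon^{-2})$. Under the weaker Exponential Time Hypothesis (ETH), the exponent $1/2$ of $\log K$ is still optimal (Theorem 2).

Hence, under Gap-ETH, the ratio is determined up to a constant in its exponent, and the degree up to a factor $\log(1/\epsilon)$. In the hard instances, a Gaussian model cannot distinguish any two items. These instances use very large values of $K$, so they do not conflict with the experiments of [11].

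Section 2 defines the problem and reviews earlier work. Section 3 presents the algorithm and Section 4 proves the lower bounds. Section 5 mentions some open questions.

## 2 The model

### 2.1 The knapsack problem

Let $\mathsf N$ be a set of $n$ items. Item $i$ has a profit $p_i$ and a random weight $a_i$ with mean $\mu_i$, and the capacity is $a_0$. These random variables are independent and non-negative. For any vector $v$, we write $v(S)=\sum_{i\in S}v_i$. The problem reads

$$\text{(SKP)}\qquad \max_{S\subseteq\mathsf N}\ Z(S)=p(S)-K\mathcal Q(S),\qquad \mathcal Q(S)=\mathbb E\big[(a(S)-a_0)^+\big].$$

Each distribution is given by a finite list of values and probabilities. All data are rational and written in binary, and $|I|$ denotes the length of the input. We denote an optimal solution by $S^*$ and its value by $Z^*$. An algorithm has *ratio* $\rho$ if it returns a set $S$ with $Z(S)\ge Z^*/\rho$. Algorithms are deterministic and logarithms are in base 2.

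We make two assumptions.

- **(A1)** For each $i\in\mathsf N$, $a_i\le a_0$ with probability one.
- **(A2)** For each $i\in\mathsf N$, $p_i\ge\mu_i$.

Assumption (A2) only fixes the monetary unit. Once the items with $p_i\le0$ are discarded, it is obtained by multiplying $K$ and the profits by $\max_i\mu_i/p_i$. If $K\le1$, adding an item never decreases $Z$, so we suppose $K>1$.

When $a_0$ is constant, (A1) can be enforced through the identity

$$(a(S)-a_0)^+=\sum_{i\in S}(a_i-a_0)^++\Big(\sum_{i\in S}\min(a_i,a_0)-a_0\Big)^+ .$$

This replaces $a_i$ by $\min(a_i,a_0)$ and $p_i$ by $Z(\{i\})$. Note that it may increase the value of $K$ obtained after scaling.

Problem (SKP) goes back to Cohn and Barnhart [6]. Solution methods have been developed for Gaussian weights [11, 21, 22] and through sampling [16], see [22] for a recent review. Kehne *et al.* [14] prove approximation guarantees for Bernoulli weights. For general distributions, Li and Deshpande [17] and Li and Yuan [19] give additive approximation schemes for maximizing a Lipschitz utility of the total weight. For (SKP), the Lipschitz constant grows with $K$, so that such schemes are not polynomial when $K$ is part of the input.

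The closest results concern the knapsack problem with a probabilistic constraint of risk level $\alpha$. Kleinberg *et al.* [15] obtain the ratio $O(\log(1/\alpha))$ when each weight takes a single non-zero value. Later approximation schemes relax the capacity or the risk level [3, 7]. We are not aware of any earlier upper or lower bound on the ratio achievable for (SKP), as a function of $K$, with general distributions.

### 2.2 Subset sum

Following [11], an instance of (SKP) is a *stochastic subset sum* instance if $p_i=\mu_i$ and $\mathrm{Var}[a_i]=\lambda p_i$ for all $i$ and some $\lambda\ge0$. Such instances satisfy (A2). Theorem 2 of [11] gives a pseudo-polynomial algorithm when the weights are Gaussian, the means are integers and $\lambda\le1$. The instances of Section 4 satisfy the last two conditions.

## 3 Approximation algorithm

**Theorem 1** *Let $\epsilon\in(0,1/2]$ be rational. Under (A1) and (A2), problem (SKP) can be approximated with ratio $A_\epsilon\,2^{\epsilon\sqrt{\log K}}$ in time $n^{O(\epsilon^{-2}\log(1/\epsilon))}|I|^{O(1)}$, where $A_\epsilon$ depends only on $\epsilon$.*

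The proof occupies the whole section. Its main step describes each item by its quantiles at probabilities that decrease geometrically with ratio $g$. This gives a point in dimension $D=O(\log K/\log g)$. We show that some orthant contains a large profit, and that the penalty is harmless inside this orthant once we give up a factor $g^{O(1)}$. Locating the orthant costs another factor $2^{O(D)}$. The two losses balance when $\log g$ is of order $\sqrt{\log K}$.

Items with $\mu_i=0$ can be set aside and added to the solution at the end, so we assume $\mu_i>0$. By (A1) and independence, we can scale weights, capacity and profits so that $a_i\le1\le a_0$. This does not change $K$. The function

$$\varphi(x)=\mathbb E\big[(x-a_0)^+\big]$$

is then convex, non-decreasing, 1-Lipschitz and equal to zero on $[0,1]$. We have $\mathcal Q(S)=\mathbb E[\varphi(a(S))]$, and $Z(\{i\})=p_i$ for each $i$. Finally, let $L=\lceil\log K\rceil\ge1$.

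### 3.1 Bounds on the penalty

**Lemma 1** *If $\mu(S)\le1/K$, then $Z(S)\ge p(S)/2$. If $\mu(\mathsf N)>1/K$, then $Z^*\ge1/(4K)$.*

*Proof* Replacing each $a_i$ by a Bernoulli variable with the same mean can only increase $\mathbb E[(a(S)-1)^+]$, by Jensen's inequality. Since $(k-1)^+\le\binom k2$ for every integer $k\ge0$, we get $\mathcal Q(S)\le\mu(S)^2/2$. The first claim follows from (A2).

If some $\mu_i$ is at least $1/(2K)$, the set $\{i\}$ proves the second claim. Otherwise, adding items one at a time yields a set with $1/(2K)\le\mu(S)\le1/K$, to which the first claim applies. □

When $\mu(\mathsf N)\le1/K$, the set $\mathsf N$ thus has ratio 2. From now on, we assume that $\mu(\mathsf N)>1/K$, so that $Z^*\ge1/(4K)$.

We also need to estimate the penalty of a given set. This is done by a standard rounding of tail probabilities, see for instance [18].

**Lemma 2** *Given $S$, a number $\tilde{\mathcal Q}(S)\in[\mathcal Q(S),2\mathcal Q(S)]$ can be computed in polynomial time.*

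*Proof* Let $\eta=1/(2n)$. Start from $X=0$ and process the items $i\in S$ in turn. Compute the distribution of $X+a_i$, and group its support points $x$ according to the value of $\lfloor\log_{1+\eta}P(X+a_i\ge x)\rfloor$. Move the mass of each group to its largest point, and call the result $X$.

Each rounding multiplies every tail probability by a factor in $[1,1+\eta]$. Such bounds are preserved when an independent variable is added. Hence the final tails lie between those of $a(S)$ and $(1+\eta)^n<2$ times those of $a(S)$. Integrating the tails shows that $\tilde{\mathcal Q}(S)=\mathbb E[\varphi(X)]$ has the required property.

All probabilities are multiples of $1/H$, where $H$ is the product of the denominators in the input. Therefore there are $O(n\log H)$ groups at each step, and all numbers have polynomial length. □

### 3.2 Solutions with a large mean weight

Sort the items by non-increasing ratio $p_i/\mu_i$, and call the prefixes of this order *greedy sets*.

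**Lemma 3** *Each greedy set $S$ with $s=\mu(S)\ge L+2$ satisfies*

$$Z(S)\ \ge\ p(S)-\frac K4\varphi(4s)-\frac1{32K}.\tag{1}$$

*If $\mu(S^*)>4L+12$, the right-hand side is at least $Z^*/16$ for one of these sets.*

*Proof* The properties of $\varphi$ imply that $\varphi(x)\le x\varphi(4s)/(4s)+(x-4s)^+$ for $x\ge0$. Since $\mathbb E[e^{a_i}]\le e^{2\mu_i}$, we obtain

$$\mathcal Q(S)\le\tfrac14\varphi(4s)+\mathbb E\big[e^{a(S)-4s}\big]\le\tfrac14\varphi(4s)+e^{-2s}.$$

Moreover, $e^{-2s}\le e^{-4}K^{-2}\le1/(32K^2)$, which proves (1).

Suppose that $s^*=\mu(S^*)>4L+12$, and take the largest greedy set with $s\le s^*/4$. Then $s>s^*/4-1$, so that $s\ge L+2$ and $s/s^*\ge3/16$. A greedy set is optimal for the fractional knapsack problem of capacity $s$, hence $p(S)\ge(s/s^*)p(S^*)$. Convexity and Jensen's inequality give

$$\tfrac14\varphi(4s)\le(s/s^*)\varphi(s^*)\le(s/s^*)\mathcal Q(S^*).$$

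Since $1/(32K)\le Z^*/8$, the right-hand side of (1) is at least $(3/16-1/8)Z^*$. □

### 3.3 Solutions with a small mean weight

Define

$$g=\max\big(64L^2,\ 2^{\lceil\epsilon\sqrt L/9\rceil}\big).$$

Let $T$ be the least integer such that $g^T\ge4^{L+1}$, and let $D=T+1$. From $g\ge64$ and $\log g\ge\epsilon\sqrt L/9$, we get

$$1\le T\le L,\qquad g^T\ge4K^2,\qquad D\le2+\frac{4L}{\log g}\le\frac{38\sqrt L}{\epsilon}.\tag{2}$$

Let $\pi\ge\max_ip_i$ be a guess for the total profit $p(S^*)$, and let $w_i=p_i/\pi$ be the *share* of item $i$. We associate with item $i$ the point $t_i=(t_{i0},\dots,t_{iT})\in\mathbb R^D$ given by

$$t_{i0}=\frac{\mu_i}{g\,w_i},\qquad t_{il}=\min\{t\ge0:\ P(a_i>t)\le w_ig^{-l}\}\quad(1\le l\le T).\tag{3}$$

For $l\ge1$, we have $t_{il}\le1$ and $P(a_i\ge t_{il})\ge w_ig^{-l}$. For $\tau\in\mathbb R^D$, let

$$B(\tau)=\{i\in\mathsf N:\ t_{il}\le\tau_l\ \text{for all } l\}.$$

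**Lemma 4** *Suppose that $\mu(S^*)\le4L+12$, that $\pi\le p(S^*)<2\pi$, and that $w_i\le1/g$ for all $i$. Then there exists $\tau$ such that $w(B(\tau))\ge1/2$ and*

$$K\mathcal Q(S)\le p(S)/4\qquad\text{for each } S\subseteq B(\tau)\text{ with } w(S)\le g^{-9}.$$

*Proof* We first define $\tau$. We then show that $S^*$ already pays for every combination of the values $\tau_l$, and that $S$ produces each combination with a much smaller probability.

*Step 1: choice of $\tau$.* Note that $w(S^*)\ge1$. For $0\le l\le T$, let $\tau_l$ be the largest number such that

$$H_l=\{i\in S^*:\ t_{il}\ge\tau_l\}$$

satisfies $w(H_l)\ge1/(2D)$. The items of $S^*$ with $t_{il}>\tau_l$ have a total share below $1/(2D)$. Summing over $l$ gives $w(B(\tau))\ge1/2$.

We have $\tau_0>0$, and $0\le\tau_l\le1$ for $l\ge1$. We also have $\tau_0\le1$, because

$$16L\ge\mu(H_0)\ge g\,w(H_0)\tau_0\ge\frac{g\tau_0}{2D}\ge16L\tau_0 .$$

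We set $\tau_{T+1}=1$ for convenience.

*Step 2: what $S^*$ pays for.* We claim that, for all $k\ge1$ and all $l_1,\dots,l_k\in\{0,\dots,T+1\}$,

$$g^{-(l_1+\dots+l_k)}\,\varphi(\tau_{l_1}+\dots+\tau_{l_k})\ \le\ (2g)^k\,\frac{2\pi}{K}.\tag{4}$$

Suppose first that $k>T$ or that some $l_j$ equals $T+1$. Then $k+\sum_jl_j\ge T$, and the value of $\varphi$ is at most $k\le2^k$. The left-hand side is thus at most $(2g)^kg^{-T}$. This proves (4), since $g^{-T}\le1/(4K^2)\le Z^*/K\le2\pi/K$.

Suppose now that $k\le T$ and that all $l_j$ are at most $T$. Choose disjoint sets $G_j\subseteq H_{l_j}$ with $2/g\le w(G_j)\le3/g$, one after the other. This is possible because $w_i\le1/g$ and $3T/g\le1/(2D)$.

If $l_j=0$, then $\mathbb E[a(G_j)]\ge g\,w(G_j)\tau_0\ge\tau_0$. If $l_j\ge1$, it is enough that one item of $G_j$ reaches $\tau_{l_j}$, so that

$$P\big(a(G_j)\ge\tau_{l_j}\big)\ge1-\exp\big(-w(G_j)g^{-l_j}\big)\ge1-\exp\big(-2g^{-l_j-1}\big)\ge g^{-l_j-1}.$$

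The variables $a(G_j)$ are independent and their sum is at most $a(S^*)$. Apply Jensen's inequality to those with $l_j=0$, and the last bound to the others. This gives

$$\mathcal Q(S^*)\ge g^{-k-(l_1+\dots+l_k)}\,\varphi(\tau_{l_1}+\dots+\tau_{l_k}).$$

Since $Z(S^*)\ge0$, we have $\mathcal Q(S^*)\le p(S^*)/K\le2\pi/K$, and (4) follows.

*Step 3: the penalty of $S$.* Let $S\subseteq B(\tau)$ with $w(S)\le g^{-9}$. We round the weights of $S$ independently, treating small values as in [3, 19].

- If $a_i\le\tau_0$, item $i$ receives level 0 with probability $a_i/\tau_0$, and no level otherwise.
- If $a_i>\tau_0$, it receives as level the least $l\in\{1,\dots,T+1\}$ such that $a_i\le\tau_l$.

Let $y_i=\tau_l$ if item $i$ has level $l$, and $y_i=0$ if it has none. Then $\mathbb E[y_i\mid a_i]\ge a_i$, so that $\mathcal Q(S)\le\mathbb E[\varphi(y(S))]$ by Jensen's inequality.

Levels 0 and 1 each have probability at most $\mu_i/\tau_0\le gw_i$, by Markov's inequality in the case of level 1. A level $l\ge2$ requires $a_i>\tau_{l-1}\ge t_{i,l-1}$, which has probability at most $w_ig^{1-l}$. In all cases, level $l$ has probability at most $w_ig^{2-l}$.

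Let $k$ be the number of items that receive a level. If $k\le1$, then $y(S)\le1$ and there is no penalty. The sum of $\prod_{i\in U}w_i$ over the $k$-element sets $U\subseteq S$ is at most $w(S)^k/k!$. Using (4), we obtain

$$\mathcal Q(S)\le\sum_{k\ge2}\frac{w(S)^k}{k!}\sum_{l_1,\dots,l_k}g^{2k-(l_1+\dots+l_k)}\varphi(\tau_{l_1}+\dots+\tau_{l_k})\le\frac{2\pi}K\sum_{k\ge2}\frac{x^k}{k!},$$

where $x=2(T+2)g^3w(S)\le g^4w(S)\le1$. The last sum is at most $x^2$. Therefore

$$K\mathcal Q(S)\le2\pi g^8w(S)^2=2g^8w(S)\,p(S)\le p(S)/4.\qquad\square$$

### 3.4 Locating the orthant

There may be about $n^D$ different sets $B(\tau)$, too many to enumerate. We cover them instead with the canonical sets of a range tree of large degree, an idea due to Bentley and Maurer [2], see also Chan [5]. We prove the version that we need, in which the dimension is not constant and coordinates are processed in blocks.

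**Lemma 5** *Let $C\ge1$ be an integer and $h=\lceil D/C\rceil$. There is a family $\mathcal F$ of at most $(16^hn^2)^C$ subsets of $\mathsf N$ such that every set $B(\tau)$ is a union of at most $(C+1)^{2h}$ members of $\mathcal F$. It can be built in time polynomial in this bound and in the length of the points $t_i$.*

*Proof* Add zero coordinates to the points and to $\tau$, so that the coordinates form $h$ blocks of size $C$. Let $q=\lceil n^{1/h}\rceil$. We build a tree whose nodes are pairs $(X,j)$, where $X\subseteq\mathsf N$ and $j$ is a block index. The root is $(\mathsf N,1)$. A node is a leaf if $|X|\le1$ or $j=h+1$, and $\mathcal F$ consists of the sets $X$ at the leaves.

Consider any other node $(X,j)$. For each coordinate $l$ of block $j$, sort $X$ by non-decreasing $t_{il}$ and cut it into $q$ consecutive, possibly empty, slabs of size at most $\lceil|X|/q\rceil$. The node has two kinds of children:

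1. the node $(X',j)$, for each of these $Cq$ slabs $X'$;
2. the node $(X',j+1)$, for each of the $q^C$ ways to select one slab per coordinate, where $X'$ contains the items that precede the selected slab in all $C$ orders.

Since $n\le q^h$, a path from the root has at most $h$ steps of each kind. A node has at most $Cq+q^C\le(2q)^C\le(4n^{1/h})^C$ children. Hence there are at most $(16^hn^2)^C$ leaves.

Fix $\tau$, and call $(X,j)$ *valid* if all items of $X$ satisfy $t_{il}\le\tau_l$ for the coordinates $l$ of the blocks before $j$. We show by induction that, for a valid node of height $d$, the set $X\cap B(\tau)$ is a union of at most $(C+1)^d$ members of $\mathcal F$. At a valid leaf, this set is either $X$ or empty.

At another valid node, select for each coordinate $l$ of block $j$ the first slab containing an item with $t_{il}>\tau_l$, or the last slab if there is no such item. Items in earlier slabs satisfy inequality $l$, and items in later slabs violate it. Thus $X\cap B(\tau)$ is covered by the $C$ selected slabs and the corresponding child of the second kind. These $C+1$ children are valid, which completes the induction. The root is valid and has height at most $2h$. □

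### 3.5 The algorithm

Let $C$ be the least positive integer such that $76\log(C+1)\le\epsilon^2C$. Then $C=O(\epsilon^{-2}\log(1/\epsilon))$ and $C\ge76\epsilon^{-2}$. Algorithm 1 records candidate sets, each with a lower bound on its value. We write $p_{\max}=\max_ip_i$.

**Algorithm 1**

1. If $\mu(\mathsf N)\le1/K$, return $\mathsf N$. If $n\le g^9$, return an item of profit $p_{\max}$.
2. Record each singleton $\{i\}$ with the bound $p_i$.
3. Record each greedy set $S$ such that $\mu(S)\ge L+2$, with the bound (1).
4. For $\pi=p_{\max},2p_{\max},4p_{\max},\dots,2^{\lfloor\log n\rfloor}p_{\max}$:
   - compute the points (3) and the family $\mathcal F$ of Lemma 5;
   - for each $F\in\mathcal F$, in any fixed order of its items, record each prefix $S$ of $F$ with the bound $p(S)-K\tilde{\mathcal Q}(S)$.
5. Return a recorded set with the largest bound.

*Proof of Theorem 1* Let $\rho=\max(g^9,(C+1)^{2h})$. We show that the ratio is at most $8\rho$. This is clear if the algorithm stops in line 1, because $Z^*\le np_{\max}$. Otherwise, all recorded bounds are valid by Lemmas 2 and 3, so it suffices to find one that is at least $Z^*/(8\rho)$.

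If $\mu(S^*)>4L+12$, Lemma 3 provides such a bound. Suppose that $\mu(S^*)\le4L+12$. Since $p_{\max}\le Z^*\le p(S^*)\le np_{\max}$, some value in line 4 satisfies $\pi\le p(S^*)<2\pi$. If $w_i\ge g^{-9}/2$ for some $i$, the singleton $\{i\}$ has value at least $Z^*/(4g^9)$.

In the remaining case, Lemma 4 applies. By Lemma 5, some $F\in\mathcal F$ is contained in $B(\tau)$ and satisfies $w(F)\ge\frac12(C+1)^{-2h}$. Let $S$ be the longest prefix of $F$ with $w(S)\le g^{-9}$. Either $S=F$ or $w(S)\ge g^{-9}/2$, so that $w(S)\ge1/(2\rho)$. By Lemmas 2 and 4, the bound recorded for $S$ is at least

$$p(S)/2\ge\pi/(4\rho)\ge Z^*/(8\rho).$$

We now estimate $\rho$. The definition of $g$ gives $g^9=O_\epsilon(2^{\epsilon\sqrt L})$. By (2) and the choice of $C$,

$$(C+1)^{2h}\le(C+1)^2\,2^{2D\log(C+1)/C}\le(C+1)^2\,2^{\epsilon\sqrt L}.$$

Since $\sqrt L\le\sqrt{\log K}+1$, the ratio is as stated.

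Finally, line 4 is reached only if $n>g^9\ge2^{\epsilon\sqrt L}$. In that case, (2) gives $2^D\le n^{38/\epsilon^2}\le n^{C/2}$. Hence $|\mathcal F|\le16^{D+C}n^{2C}\le n^{8C}$, which proves the bound on the running time. □

## 4 Lower bounds

For $\gamma>0$, problem $\gamma$-SAT asks to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses. We rely on the following statements.

- By Dinur's PCP theorem [8], there are $\gamma>0$ and a polynomial reduction from 3-SAT to $\gamma$-SAT that turns $m_0$ clauses into at most $m_0(\log m_0)^{O(1)}$ clauses.
- ETH implies that 3-SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ [13].
- Gap-ETH [9, 20] asserts that, for some $\gamma,\eta>0$, problem $\gamma$-SAT cannot be solved in time $O(2^{\eta m})$.

**Theorem 2** *Consider the stochastic subset sum instances that satisfy (A1), have a constant capacity, and whose weights all have mean 1 and a common variance $\lambda\le1/16$.*

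*(a) Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm has ratio $O((\log K)^r)$ on these instances, for any constant $r$.*

*(b) Under ETH, no polynomial algorithm has ratio $O(2^{(\log K)^{1/2-\zeta}})$ on these instances, for any $\zeta\in(0,1/2)$.*

*(c) Under Gap-ETH, there exists $\kappa_0>0$ with the following property. If $\epsilon\in(0,1/2]$ is rational and an algorithm has ratio $O(2^{\epsilon\sqrt{\log K}})$ and running time $O(|I|^r)$ on these instances, with $r\ge1$, then $r\ge\kappa_0\epsilon^{-2}$. In particular, no polynomial algorithm has ratio $2^{o(\sqrt{\log K})}$.*

We first show that the tail of a weight can store a partial truth assignment. We then apply this construction to formulas.

### 4.1 Encoding partial assignments

A set of partial assignments is *consistent* if no two of them give different values to the same variable. In the next lemma, it is essential that $\log K$ depends only logarithmically on the number of items.

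**Lemma 6** *Given a list of $n\ge1$ partial assignments to $\nu\ge1$ Boolean variables, one can build in time polynomial in $n$ and $\nu$ an instance as in Theorem 2, with one item per assignment, such that $\log K=O(\nu\log(2n\nu))$ and*

$$|S|/2\le Z(S)\le|S|\quad\text{if } S \text{ is consistent},\qquad Z(S)\le0\quad\text{otherwise}.$$

*Proof* Let $c=2\nu+6$, $M=2n^2c^2$ and $\delta=M^{-6}$. For each assignment $i$, define $U_i\subseteq\{4,\dots,c-3\}$ as follows. It contains $v+3$ if $i$ sets variable $v$ to 0, and it contains $c-2-v$ if $i$ sets $v$ to 1. Thus $i$ and $j$ disagree on some variable if and only if there is $t\in U_i$ with $c+1-t\in U_j$.

*The tails.* For $3\le t\le c$, let $f_i(t)=\delta M^{1-t}$ if $t\in U_i$, and $f_i(t)=\delta M^{-t}$ otherwise. The first two values serve to equalize the moments:

$$f_i(1)=\delta M^{-1}+\sum_{t=3}^c(t-2)f_i(t),\qquad f_i(2)=\delta M^{-2}-\sum_{t=3}^c(t-1)f_i(t).$$

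Both sums are at most $c^2\delta M^{-3}\le\delta M^{-2}/2$. It follows that $1\ge f_i(1)\ge\dots\ge f_i(c)>0$. Hence there are independent variables $b_i\in\{0,\dots,c\}$ with $P(b_i\ge t)=f_i(t)$ for $1\le t\le c$. Their first two moments do not depend on $i$:

$$\mathbb E[b_i]=\sum_tf_i(t)=\delta(M^{-1}+M^{-2})=:\beta,\qquad\mathbb E[b_i^2]=\sum_t(2t-1)f_i(t)=\beta+2\delta M^{-2}\le4M^{-7}.$$

*The instance.* Let $u=\delta^2M^{-c-1}$ and define

$$p_i=1,\qquad a_i=1+M^3(b_i-\beta),\qquad a_0=M^3c+n,\qquad K=\frac{2n}{M^5u}=2nM^{c+8}.$$

The weights lie in $[0,a_0]$, have mean 1, and have a common variance at most $4/M\le1/16$. The bound on $\log K$ is immediate.

We have $a(S)-a_0=M^3(b(S)-c)-\xi$, where $\xi=n-|S|(1-M^3\beta)$ lies in $[0,n]\subseteq[0,M^3/2]$. Since $b(S)-c$ is an integer, the function $\mathcal R(S)=\mathbb E[(b(S)-c)^+]$ satisfies

$$\tfrac12M^3\,\mathcal R(S)\le\mathcal Q(S)\le M^3\,\mathcal R(S).\tag{5}$$

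*Pairs.* Write $f_i(t)=\delta M^{-t}\theta_i(t)$. Then $\theta_i(t)=M$ for $t\in U_i$, $\theta_i(1)\le2$, and $\theta_i(t)\le1$ elsewhere. The number $(b_i+b_j-c)^+$ counts the indices $t\in\{1,\dots,c\}$ such that $b_i\ge t$ and $b_j\ge c+1-t$. Therefore

$$\mathcal R(\{i,j\})=u\sum_{t=1}^c\theta_i(t)\,\theta_j(c+1-t).$$

This is at least $M^2u$ if $i$ and $j$ disagree, and at most $cMu$ otherwise. If $S$ is not consistent, (5) thus gives $K\mathcal Q(S)\ge KM^5u/2=n$, so that $Z(S)\le0$.

*Consistent sets.* Let $S$ be consistent. The outcomes in which at most two of the $b_i$, $i\in S$, are non-zero contribute at most $\binom{|S|}2cMu$ to $\mathcal R(S)$. For the other outcomes, we use $(b(S)-c)^+\le M^{b(S)-c}$ together with

$$\mathbb E\big[M^{b_i}\mathbf 1_{b_i>0}\big]\le\sum_tM^tf_i(t)\le\delta cM.$$

Since $n\delta cM\le1/2$, their contribution is at most

$$M^{-c}\sum_{k\ge3}(|S|\delta cM)^k\le2M^{-c}(|S|\delta cM)^3=2|S|^3c^3M^{-2}u\le|S|u.$$

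Hence $\mathcal R(S)\le|S|ncMu$. By (5), $K\mathcal Q(S)\le2n^2c|S|/M\le|S|/2$. □

### 4.2 From formulas to subset sum

We obtain the partial assignments from the construction of Feige *et al.* [10], amplified by walks on an expander as in Alon *et al.* [1]. The same kind of amplification yields trade-offs between time and ratio for the stable set problem [4].

We need two facts, see [12, Theorems 8.2 and 3.6]. First, for every square $m'$, there is an explicit 8-regular multigraph on $m'$ vertices whose eigenvalues, except the largest, are at most $5\sqrt2$ in absolute value. Second, consider a $d$-regular multigraph in which these eigenvalues are at most $\alpha d$ in absolute value. Then the fraction of $k$-step walks that stay in a given vertex set of density $\sigma$ is at most $(\sigma+\alpha)^k$.

**Lemma 7** *For each $\gamma\in(0,1)$, there are constants $\kappa_1,\kappa_2>0$ with the following property. Given a $\gamma$-SAT formula with $m\ge2$ clauses and an integer $k\ge\log m$, one can build in time $2^{\kappa_1k}$ an instance as in Theorem 2 with $|I|\le2^{\kappa_1k}$ and $\log K\le\kappa_1mk$. Any solution of this instance with ratio less than $2^{\kappa_2k-1}$ decides the formula in further time $2^{\kappa_1k}$.*

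*Proof* Repeat one clause until the number of clauses is a square $m'\le4m$. In the negative case, every assignment now violates at least a fraction $\gamma/4$ of the clauses. A fixed power of the above multigraph gives a multigraph on the clauses with constant degree $d$ and $\alpha\le\gamma/8$. It has $W=m'd^k$ walks with $k$ steps.

For each walk, list all assignments to the variables of its $k+1$ clauses that satisfy these clauses. An empty list shows that the formula is unsatisfiable, so we ignore this case. We obtain $n\le8^{k+1}W=2^{O(k)}$ partial assignments to $\nu\le3m$ variables, and we apply Lemma 6. The bounds on the time, on $|I|$ and on $\log K$ follow.

A consistent set contains at most one item per walk, and it extends to a complete assignment. If the formula is satisfiable, there is a consistent set of size $W$, so that $Z^*\ge W/2$. In the negative case, every consistent set has size at most $(1-\gamma/8)^kW=2^{-\kappa_2k}W$, which defines $\kappa_2$.

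If the formula is satisfiable, a solution $S$ with ratio less than $2^{\kappa_2k-1}$ has $Z(S)>2^{-\kappa_2k}W$. By Lemma 6, it is consistent and has more than $2^{-\kappa_2k}W$ items. This is easily checked, and it is impossible in the negative case. □

*Proof of Theorem 2* In each case, we choose $k$ so that, for large $m$, we have $k\ge\log m$ and the assumed ratio at $\log K=\kappa_1mk$ is less than $2^{\kappa_2k-1}$. By Lemma 7, an algorithm with running time $O(|I|^r)$, $r\ge1$, then solves $\gamma$-SAT in time $O(2^{\kappa_1rk})$.

(a) For $k=O(\log m)$, the assumed ratio is bounded by a fixed power of $m$. It suffices to take $k$ equal to a large enough constant times $\lceil\log m\rceil$. Then $\gamma$-SAT, and hence 3-SAT, is solved in polynomial time.

(b) We may assume that $\zeta$ is rational. Take $k=\lceil m^{1-2\zeta}\rceil$. Then

$$(\kappa_1mk)^{1/2-\zeta}=O\big(m^{(1-\zeta)(1-2\zeta)}\big)=o(k),$$

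so $\gamma$-SAT is solved in time $2^{O(m^{1-2\zeta})}$. Dinur's reduction then solves 3-SAT in time $2^{o(m_0)}$, which contradicts ETH.

(c) Take $k=\lceil4\kappa_1\epsilon^2m/\kappa_2^2\rceil$, so that $\epsilon\sqrt{\kappa_1mk}\le\kappa_2k/2$. Then $\gamma$-SAT is solved in time $O(2^{\eta'm})$, with $\eta'=4\kappa_1^2r\epsilon^2/\kappa_2^2$. Gap-ETH forces $\eta'>\eta$, which proves the claim with $\kappa_0=\eta\kappa_2^2/(4\kappa_1^2)$. Finally, a ratio $2^{o(\sqrt{\log K})}$ is $O(2^{\epsilon\sqrt{\log K}})$ for every $\epsilon>0$, so it is incompatible with any fixed $r$. □

## 5 Conclusion

We have determined how the penalty factor limits the approximation of (SKP) with independent finite distributions, under (A1) and (A2). The ratio $O_\epsilon(2^{\epsilon\sqrt{\log K}})$ is reachable in polynomial time for every $\epsilon>0$, and Gap-ETH excludes the ratio $2^{o(\sqrt{\log K})}$. The lower bound holds for stochastic subset sum with identical means and variances. Thus the tractability of the Gaussian case in [11] comes from the shape of the distribution, and not from the two moment conditions that define the problem.

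These results are asymptotic in $K$. The constant $A_\epsilon$ is large, and we do not propose Algorithm 1 as a practical method. Two questions remain open. The first is whether the factor $\log(1/\epsilon)$ in the running time is necessary. The second is whether the same threshold holds when the selected items must also satisfy combinatorial constraints, such as those of a profit-maximizing version of the elastic generalized assignment problem considered in [11].
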